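\documentclass[acmsmall,screen,nonacm]{acmart}

\usepackage{booktabs}
\usepackage{mathtools}
\usepackage{array}
\usepackage{enumitem}
\usepackage{xspace}

\newcommand{\sys}{\textsf{numoracle}\xspace}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\LIB}{\mathrm{LIB}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\Rp}{\mathcal{R}}
\newcommand{\Cls}{\mathcal{K}(\Rp,\Pi)}
\newcommand{\Fe}{\mathcal{F}_e}
\newcommand{\qacc}{q_{\mathrm{acc}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\code}[1]{\texttt{#1}}
\newcommand{\para}[1]{\paragraph{#1}}

\setcopyright{none}

\begin{document}

\title{Clip, Then Concentrate: A Simpler Proof of Model-Conditional Soundness for numoracle}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Shi's \sys tests low-precision GPU kernels against error bounds derived from a reference program. Its soundness
theorem limits the false-alarm probability of a kernel call to $\delta$. The theorem assumes conditionally
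mean-zero rounding errors, a budget on the number of intermediate values, and explicit hardware, domain and
implementation contracts; a worst-case mode needs neither of the first two. The original proof interleaves
probability with error propagation, because each martingale increment is bounded only while all earlier values
stay within their bounds.

We give a simpler proof for the same calculus, assumptions and constants. Clipping the coefficients of one
linear error recursion yields martingales whose increments are bounded on every path. The calculus's summaries
bound the $\ell^1$ and $\ell^2$ norms of the vector of increment bounds. Soundness then follows from one union
bound and a one-line deterministic induction. The proof needs no prefix events, first-failure argument or
auxiliary envelopes, and the only probabilistic theorem it uses is the Azuma--Hoeffding inequality.
\end{abstract}

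\maketitle

\section{Introduction}\label{sec:intro}

GPU kernels for machine learning store values in formats with few significand bits and choose their own
summation orders. Two correct kernels can therefore disagree, and a test has to decide how much disagreement
rounding can explain.

Shi's \sys~\cite{shi2026} makes this decision by propagating an error model through a precision-annotated
reference. Its main theorem~\cite[Theorem~5.1]{shi2026} says that a correct kernel is rejected with probability
at most $\delta$. The probability refers to a model with conditionally mean-zero rounding errors. The statement
also needs the contracts of Section~\ref{sec:assumptions} and a limit on the number of intermediate values.

The difficulty is a circular dependence. Concentration bounds an intermediate error once the earlier rounding
errors are bounded, but the size of a rounding error depends on the intermediate value being rounded. The
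original proof carries a martingale representation of every error component through every rule, valid on the
event that no earlier bound has failed.

We break the circle before the induction starts. Each rule expresses the error of its result as a linear
combination of earlier errors plus a remainder. We discard the remainder and clip each coefficient at the weight
that the calculus assigns to it. The resulting \emph{surrogate} is a martingale sum with constant increment
bounds, whatever the execution does. On a path where all surrogates are small, the triangle inequality shows
that each true error is close to its surrogate. Our contributions are:
\begin{itemize}
\item \emph{Uniform rules.} We restate the calculus as one weighted recursion and three operations on components
  (Section~\ref{sec:calculus}).
\item \emph{Proof.} We derive the full theorem, in both modes, from three elementary lemmas. Only one of them
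  uses the zero-mean assumption, and only one mentions components (Section~\ref{sec:soundness} and
  Appendix~\ref{app:proofs}).
\end{itemize}

Prior work uses linear error recursions~\cite{bauer1974,linnainmaa1976,stummel1981}, normalized noise
symbols~\cite{figueiredo2004} and martingales on computation graphs~\cite{hallman2022,castro2024}. The calculus,
the theorem, the estimates for individual operations, the incidence invariant and the Cauchy--Schwarz step for
the final store are due to Shi. We reprove those we need. What we add is the way they are combined
(Sections~\ref{sec:discussion} and~\ref{sec:related}).

\section{Background and Motivation}\label{sec:background}

\subsection{Formats and Concentration}

For a format $f$, let $u_f$ be the unit roundoff, $\eta_f$ half the least positive subnormal number, and
$h_f(z)>0$ half the spacing at $z$. Round-to-nearest $\fl_f$ is non-decreasing, $h_f(z)$ is non-decreasing in
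$|z|$, and without overflow
\begin{equation}\label{eq:format}
|\fl_f(z)-z|\le h_f(z)\le u_f|z|+\eta_f .
\end{equation}
We write $[z]_a=\max(-a,\min(z,a))$ for $z$ clipped at $a\ge0$, and $z_+=\max(z,0)$.

We use the Azuma--Hoeffding inequality~\cite{azuma1967,hoeffding1963} in the following form. If
$X_1,\dots,X_k$ are martingale differences and $|X_i|\le c_i$ for constants $c_i$, then for every $t>0$
\begin{equation}\label{eq:azuma}
\Pr\Big[\Big|\sum_i X_i\Big|>t\norm{c}_2\Big]\le 2\exp(-t^2/2).
\end{equation}

\subsection{Two Obstacles to a Direct Proof}\label{sec:obstacles}

\para{Increment bounds can fail} The calculus bounds a rounding error using a high-probability enclosure of the
value being rounded, whereas \eqref{eq:azuma} needs bounds that always hold. Shi attaches a \emph{prefix event}
to each rounding and each element, stating that all earlier enclosures hold. Increments are truncated by these
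events, the invariant is asserted on them, and the union bound is taken over the first enclosure to fail.

\para{Copies can have tighter bounds} The probability budget does not pay for values produced by shape
operations. Yet such an operation may merge error components and give a copy a smaller bound than its original.
Shi therefore gives each original an auxiliary envelope, the minimum over all its later copies. In our proof a
tail event refers to a vector that copying does not change.

\section{Problem Formulation}\label{sec:problem}

This section and the next restate the setting of~\cite[Sections~3--4 and Appendix~A]{shi2026}.

\subsection{References, Precision Plans and Executions}

A reference $\Rp$ is a straight-line tensor program. A plan $\Pi$ fixes its rounding positions, formats,
accumulators, quantizers and library accuracy. The class $\Cls$ contains the implementations that follow the
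plan, with any summation trees and with or without fused multiply-adds. Fix $K\in\Cls$ and an input $x$. An
\emph{element} $y$ is one entry of one tensor of the program. It has a reference value $v_y$ and a computed
value $\hat y$.

Three kinds of rounding are deterministic: a \emph{semantic cast}, which the reference also performs; the
computation of a quantizer scale; and a \emph{terminal store}, whose result is an output and is never an
operand. Every other rounding to nearest is \emph{ordinary}, and each scalar instance of one is an \emph{event}.
Events are ordered by program order and, inside an operation, consistently with data dependence. As
in~\cite{shi2026}, inputs are exact, masks and indices depend only on $x$, and products inside a contraction are
exact or fused.

\subsection{Rounding Model and Assumptions}\label{sec:assumptions}

\begin{itemize}[leftmargin=2.6em, labelwidth=2em, labelsep=0.6em, align=left]
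\item[\textbf{A1}] \emph{(Rounding.)} An event $e$ adds an error $\xi_e$ to the value it rounds. We have
  $|\xi_e|\le h_e$, where $h_e$ is the half-spacing at that value, and $\mathbb{E}[\xi_e\mid\Fe]=0$, where $\Fe$
  is generated by the errors before $e$. A skipped rounding has $\xi_e=0$.
\item[\textbf{A2}] \emph{(Hardware.)} Library calls meet the error bounds of the plan, and truncating
  accumulators behave as described in Section~\ref{sec:local}.
\item[\textbf{A3}] \emph{(Domain.)} Reference values and bounds are finite, and nothing overflows. On the
  intervals $[v_z-E_z,v_z+E_z]$ defined below, divisors are nonzero and elementary functions are twice
  continuously differentiable.
\item[\textbf{A4}] \emph{(Implementation.)} The checks use float64 approximations $\tilde v,\tilde B$ of each
  center $v$ and radius $B$, pad the radius by $\pi=2^{-15}B+2^{-40}|v|$, and round interval endpoints outward.
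  The padding covers the evaluation error: $|\tilde v-v|+|\tilde B-B|\le\pi$.
\end{itemize}
If the padding is itself computed from $\tilde v$ and $\tilde B$, then $\pi$ in A4 must denote the amount
actually added. The last step of the original proof needs the same reading.

\section{The \sys Error Calculus}\label{sec:calculus}

\subsection{Shadow Elements}

Each element $y$ has a residual bound $D_y$, and each tensor has a list of \emph{components}. A component $c$
has a set $O_c$ of events (its \emph{origins}), a set $S_c$ of axes (its \emph{key}), an integer \emph{cap} $I_c$
and a \emph{token}. It also has numbers $W_{c,i},P_{c,i}\ge0$ at each position $i$. \emph{Groups} $g$ are the
connected classes of components under intersection of origins. For the element $y$ at position $i$,
\begin{equation}\label{eq:summaries}
W_y=\sum_c W_{c,i},\qquad
R_y^2=\sum_g\Big(\sum_{c\in g}\sqrt{P_{c,i}}\Big)^2,\qquad
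E_y=D_y+\min(W_y,\lambda_I R_y),
\end{equation}
with $\lambda_I=9$. Shi writes $W_t$ and $E_{\mathrm{hp}}$ for $W_y$ and $E_y$. Put $m_y=|v_y|+E_y$. None of
these quantities is random. We call $y$ \emph{enclosed} on a path if $\hat y$ is defined and
$|\hat y-v_y|\le E_y$.

\subsection{Local Rules}\label{sec:local}

The \emph{parents} of $y$ are its operand elements, listed with repetition, and the new events that enter its
computation. Table~\ref{tab:local} assigns a weight $a_{yz}\ge0$ to each parent $z$ and a residual $r_y$ to $y$.
Every rule then sets
\begin{equation}\label{eq:D}
D_y=r_y+\sum_z a_{yz}D_z,\qquad\text{where $D_e=0$ for an event $e$.}
\end{equation}
Softmax, log-sum-exp and \code{einsum} are compositions of these operations.

\begin{table}[!htbp]
\centering
\caption{Local rules. The supremum and the library bound $\LIB$ are taken over the operands' intervals. A
correctly rounded operation has $\LIB=0$ and is followed by a rounding. Shape operations produce copies, and
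\code{where} gives weight 0 to the operand it does not select.}\label{tab:local}
\footnotesize
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\toprule
Operation & Operand weights & Event weights & Residual $r_y$\\
\midrule
input, constant & -- & -- & $0$\\
copy of $z$ & $1$ & -- & $0$\\
$z\pm z'$ & $1,\ 1$ & -- & $0$\\
$zz'$, ordered & $|v_{z'}|,\ m_z$ & -- & $0$\\
$zz'$, otherwise & $|v_{z'}|,\ |v_z|$ & -- & $E_zE_{z'}$\\
$z/z'$ & $a=1/|v_{z'}|,\ a'=|v_z|/v_{z'}^2$ & -- & $(aE_z+a'E_{z'})E_{z'}/(|v_{z'}|-E_{z'})+\LIB$\\
function $\varphi(z)$ & $|\varphi'(v_z)|$ & -- & $\frac12E_z^2\sup|\varphi''|+\LIB$\\
$\max_i z_i$;\ $|z|$ & $0$ & -- & $\max_iE_{z_i}$;\ $E_z$\\
semantic cast & $1$ & -- & $h_f(m_z)+h_f(v_z)$\\
rounding, store & $1$ & $q=u_fm_z+\eta_f$ & $0$\\
rounded sum & from the terms & $\qacc$ each & $r_{\mathrm{terms}}+n\eta$\\
truncated sum & from the terms & -- & $r_{\mathrm{terms}}+(n+2\lceil n/b\rceil)\,2u\hat S+2n\eta$\\
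quantizer & $1$ & $s^+q_1,\ s^+q_2$ & $\mathbf 1[\rho>M]\big((m_z-s^-M)_++2s^+q_1\big)$\\
\bottomrule
\end{tabular}
\end{table}

\para{Products} The set $\ev(z)$ consists of the origins of $z$'s components and the origins folded into $D_z$.
Every rule passes these sets on, so $\ev(z)$ contains all events upstream of $z$. A product $zz'$ is
\emph{ordered} if all of $\ev(z)$ precedes all of $\ev(z')$.

\para{Sums} An entry of a sum, mean, cumulative sum or contraction adds at most $n$ terms $zz'$. In the first
three cases $z$ is the constant $1$ or $1/n$. The terms contribute the weights of the product rows, and their
residuals total $r_{\mathrm{terms}}$. An exact accumulator adds nothing further. Otherwise let $u,\eta$ belong to
the accumulator's format, and put
\[
\hat S=\sum_{\text{terms}}m_zm_{z'},\qquad \qacc=u\exp(nu)(\hat S+n\eta).
\]
A rounded sum involves at most $n$ events. A truncated sum, modeled after~\cite{fasi2021}, starts from zero and
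processes $\lceil n/b\rceil$ blocks. In each block it truncates the terms and the running sum toward zero to the
fp32 spacing at the largest of them, adds them exactly, and truncates the result to fp32.

\para{Quantizers} Let $M$ be the largest value of the target format $f$. With a scale $\hat s$, a quantizer
computes
\begin{equation}\label{eq:quant}
p=\hat z/\hat s+\xi_1,\qquad \hat y=\hat s\,([p]_M+\xi_2).
\end{equation}
The two events round to fp32 and to $f$; any rounding of $\hat y$ is a separate operation. Given scale bounds
$s^\pm$, the table uses
\[
q_1=u_{32}m_z/s^-+\eta_{32},\qquad \rho=m_z/s^-+q_1,\qquad q_2=h_f(\min(\rho,M)).
\]
Let $\hat\mu=\max|\hat z|$ and $\mu^\pm=(\max|v_z|\pm\max E_z)_+$, with maxima over the scale's block. FP8 (with
scale format $f_s$) and MXFP4 use $\hat s=\sigma(\hat\mu)$ and $s^\pm=\sigma(\mu^\pm)$, where respectively
\[
\sigma(\mu)=\max\{2^{-126},\fl_{f_s}(\fl_{32}(\mu/M))\},\qquad
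\sigma(\mu)=2^{\lfloor\log_2\max(\mu,10^{-30})\rfloor-2}.
\]
For NVFP4, take the same three maxima over the whole tensor, and let $\hat g,g^\pm$ be their images under
$\mu\mapsto\max\{10^{-30},\fl_{32}(\mu/2688)\}$. Put $T(\mu,g)=\fl_{\mathrm{E4M3}}(\fl_{32}(\mu/(6g)))$, and let
$J$ be $T(\hat\mu,\hat g)$ with zero replaced by one. Then $\hat s=\fl_{32}(J\hat g)$ and
\[
s^-=\fl_{32}\big(\max\{T(\mu^-,g^+),2^{-9}\}\,g^-\big),\qquad
s^+=\fl_{32}\big(\max\{T(\mu^+,g^-),1\}\,g^+\big).
\]

\subsection{Components and Shape Operations}\label{sec:components}

An \emph{$S$-slab} is the set of positions obtained by fixing every coordinate outside $S$. Maximum and absolute
value keep no components. All other rules obtain theirs in three steps.

\para{Create} The new events of an operation are the origins of a new component. It has cap 1, the empty token
and the empty key, except that a cumulative sum along $d$ uses the key $\{d\}$. Its pair $(W,P)$ is $(q,q^2)$ for
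a rounding or store and $(n\qacc,n\qacc^2)$ for a rounded sum. A quantizer has $W=s^+(q_1+q_2)$ and $P=W^2$.

\para{Transport} For each operand tensor, write $i\to j$ if result position $j$ reads operand position $i$, and
let $a_{ji}$ be the weight, possibly zero. Each component of the operand keeps its origins. It receives the key
$S'$ and cap $\kappa I$ of Table~\ref{tab:transport}, and
\begin{equation}\label{eq:transport}
W'_j=\sum_{i\to j}a_{ji}W_i,\qquad
P'_j=\begin{cases}
\min(I,n)\sum_{i\to j}a_{ji}^2P_i&\text{when summing along $d\notin S$ of length $n$,}\\[2pt]
\big(\sum_{i\to j}a_{ji}\sqrt{P_i}\big)^2&\text{otherwise.}
\end{cases}
\end{equation}
The relation $\to$ is appended to the token unless it is the identity.

\begin{table}[!htbp]
\centering
\caption{Transport of a component with key $S$. A reshape matches groups of old and new axes of equal total
size.}\label{tab:transport}
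\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{>{\raggedright\arraybackslash}p{4.3cm}>{\raggedright\arraybackslash}p{4.3cm}>{\raggedright\arraybackslash}p{3.7cm}}
\toprule
Operation & New key $S'$ & Factor $\kappa$\\
\midrule
elementwise, \code{where}, concatenation & $S$ & 1\\
permute, roll, flip, slice, new unit axis & $S$, axes renamed or dropped & 1\\
reshape & new axes of the groups meeting $S$ & 1\\
broadcast, cumulative sum along $d$ & $S\cup\{d\}$ & 1\\
sum, mean along $d$ & $S\setminus\{d\}$ & 1\\
contraction along $d$ & $S\setminus\{d\}$ and all axes along which the operand is reused & 1\\
\midrule
repeat $k$ times along $d$ & $S$ & $k$ if $d\notin S$, else 1\\
\code{gather}, \code{index\_select} along $d$ with output length $k$ & $S\cup\{d\}$ if some line repeats an index,
else $S$ & $k$ for a nonidentity \code{gather} with $d\notin S'$ and $S\ne\emptyset$, else 1\\
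\bottomrule
\end{tabular}
\end{table}

\para{Merge} Two components with the same key may be merged. Their origins are united and their $W$ add. Their
$P$ add if the origins are disjoint, and their $\sqrt P$ add otherwise. The new cap is the maximum of the two
if the origins are disjoint or the tokens are equal, and the sum otherwise. A common token is kept; unequal
tokens are replaced by an unused one.\footnote{Shi describes tokens mainly by their guarantee that equal tokens
place shared events identically. We derive this guarantee and use nothing else about tokens.} A cap may also be
lowered to the number of slabs, or raised. Concatenation, for example, adds all caps as soon as two origin sets
meet.

\subsection{Checks}\label{sec:checks}

For a call with $N$ output elements, put
\begin{equation}\label{eq:B}
\lambda=\sqrt{2\ln(8N/\delta)},\qquad B_y=D_y+\min(W_y,\lambda R_y).
\end{equation}
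The \emph{bound check} requires $|\hat y-v_y|\le B_y$ of every output $y$. If $y$ is a terminal store or a
semantic cast of $z$ to format $f$, the \emph{rounding-interval check} also requires
$\fl_f(v_z-B_z)\le\hat y\le\fl_f(v_z+B_z)$. \emph{Fixed-input mode} uses $E_y=B_y=D_y+W_y$ everywhere.

A \emph{checkpoint} is any element other than an input, constant, copy, semantic cast, maximum, absolute value or
terminal store. Values internal to a sum or quantizer are not elements. Let $N_I$ be an upper bound on the number
of checkpoints.

\section{Soundness}\label{sec:soundness}

\begin{theorem}[Soundness; Shi~\cite{shi2026}]\label{thm:soundness}
Fix $K\in\Cls$, an input $x$ and $\delta\in(0,1)$. If A1--A4 hold and $2N_I\exp(-\lambda_I^2/2)\le\delta/2$, then
with probability at least $1-\delta$ every output element of $K(x)$ passes both checks. In fixed-input mode
they pass on every path, given only A2--A4 and the bounds $|\xi_e|\le h_e$.
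\end{theorem}

The proof (Appendix~\ref{app:proofs}) treats events like operands. Define the error of an element and of an
event by
\[
\Delta_y=\hat y-v_y,\qquad \Delta_e=\xi_e/h_e .
\]
The normalization gives $|\Delta_e|\le1$ on every path and moves the size of a rounding error into a
coefficient. Next define nonnegative, nonrandom vectors indexed by events:
\begin{equation}\label{eq:w}
w_e=\text{the unit vector at $e$},\qquad w_y=\sum_z a_{yz}w_z .
\end{equation}
The calculus treats a terminal store as a rounding, so we give each store a dummy event with zero error, which
serves only as a coordinate in \eqref{eq:w}. All other elements are called \emph{nonterminal}.

\begin{lemma}[One step]\label{lem:step}
For each nonterminal $y$ there are random coefficients $\alpha_{yz}$, one per parent, such that:
\begin{enumerate}[label=(\alph*)]
\item $|\alpha_{yz}|\le a_{yz}$ on every path;
\item $\alpha_{yz}$ is $\Fe$-measurable whenever $w_z(e)>0$;
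\item on a path where all elements of $y$'s operand tensors are enclosed, $\hat y$ is defined and
  $|\Delta_y-\sum_z\alpha_{yz}\Delta_z|\le r_y$.
\end{enumerate}
\end{lemma}

The \emph{surrogate} follows the same recursion without the remainder:
\begin{equation}\label{eq:Z}
Z_e=\Delta_e,\qquad Z_y=\sum_z\alpha_{yz}Z_z .
\end{equation}

\begin{lemma}[Surrogate bounds]\label{lem:tail}
For each nonterminal $y$, $|Z_y|\le\norm{w_y}_1$ on every path. Under the zero-mean condition of A1,
$\Pr[\,|Z_y|>t\norm{w_y}_2\,]\le2\exp(-t^2/2)$ for every $t>0$.
\end{lemma}

\begin{lemma}[Norm bounds]\label{lem:norms}
Every element $y$ satisfies $\norm{w_y}_1\le W_y$ and $\norm{w_y}_2\le R_y$.
\end{lemma}

The last two lemmas and a union bound give $|Z_y|\le E_y-D_y$ for all nonterminal $y$ at once. On such a path,
Lemma~\ref{lem:step} shows that $|\Delta_y-Z_y|$ is bounded by the recursion \eqref{eq:D} that defines $D_y$.
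Hence every nonterminal element is enclosed, and it remains only to inspect the outputs.

\section{Discussion}\label{sec:discussion}

\para{What the proof removes} Table~\ref{tab:comparison} compares the two proofs. The main saving is that the
probability estimate is finished before any claim about enclosures is made. The induction then has one scalar
inequality as its step, and that step is the same for every operation.

\begin{table}[!htbp]
\centering
\caption{Devices of the proof in~\cite[Appendix~A]{shi2026} and what takes their place.}\label{tab:comparison}
\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{>{\raggedright\arraybackslash}p{6.6cm}>{\raggedright\arraybackslash}p{6.1cm}}
\toprule
Original proof & This proof\\
\midrule
Prefix events, increments truncated by them, and a first-failure argument & Clipped coefficients and one good event\\
Four-part invariant with a martingale per component & $|\Delta_y-Z_y|\le D_y$; components are nonrandom vectors\\
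Envelopes minimized over later copies & A copy has the same pair $(Z,w)$\\
Normal and subnormal parts of each accumulation increment & The same clipping, which loses at most $\eta$\\
Analysis of how the final store changes the groups & Lemma~\ref{lem:norms} applied to the store\\
\bottomrule
\end{tabular}
\end{table}

\para{What remains} The theorem concerns particular rules, so each row of Tables~\ref{tab:local}
and~\ref{tab:transport} still needs a check. These checks are now separate from the probability estimate. In
particular, any other bookkeeping whose summaries satisfy Lemma~\ref{lem:norms} is sound under the same
hypotheses.

\para{Scope} We prove the theorem for the rules specified in Shi's paper. We have not audited the software, and
the proof gives no new evidence that a GPU satisfies A1 or A2, or that the float64 code satisfies A4.

\section{Related Work}\label{sec:related}

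\para{Soundness of \sys} Shi's proof~\cite{shi2026} is the only earlier proof of Theorem~\ref{thm:soundness} that
we know. In its ordered-product case it already cuts off a coefficient according to that coefficient's own
value. Normalizing the rounding errors lets us treat every coefficient in this local way, which is why prefix
events become unnecessary.

\para{Probabilistic roundoff analysis} Higham and Mary~\cite{higham2019} obtain high-probability bounds from
independent errors, and A1 is the later mean-independent model~\cite{higham2020,connolly2021}. Hallman and
Ipsen~\cite{hallman2022} use separate probability budgets for intermediate and final errors in summation trees.
Their induction applies a version of Azuma's inequality with exceptional events (see~\cite{chung2006}). De
Oliveira Castro et al.~\cite{castro2024} build martingales for graphs of sums and products whose factors share no
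rounding error. Daumas and Lester~\cite{daumas2006} split an error into a martingale and a part bounded in the
worst case.

\para{Linear error propagation} Error recursions on computation graphs are
classical~\cite{bauer1974,linnainmaa1976,stummel1981}. Our $\Delta_e$ play the role of the noise symbols of affine
arithmetic~\cite{figueiredo2004}, which Bouissou et al.~\cite{bouissou2016} combine with concentration
inequalities. Carson, Ma and Shao~\cite{carson2026} advocate separating propagation from local error bounds in
worst-case analysis. Our lemmas make a similar separation for a probabilistic calculus.

\section{Conclusion}\label{sec:conclusion}

The summaries of \sys bound two norms of a vector of weights, and that vector bounds the increments of a clipped
linear surrogate on every path. Under the original assumptions and checkpoint budget, these facts reduce soundness
to a union bound and the triangle inequality. Keeping only the $\ell^1$ norm gives the fixed-input guarantee.

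\begin{thebibliography}{99}

\bibitem{azuma1967}
K.~Azuma. 1967. Weighted sums of certain dependent random variables. \emph{T\^ohoku Math. J.} 19, 357--367.

\bibitem{bauer1974}
F.~L. Bauer. 1974. Computational graphs and rounding error. \emph{SIAM J. Numer. Anal.} 11, 87--96.

\bibitem{bouissou2016}
O.~Bouissou, E.~Goubault, S.~Putot, A.~Chakarov and S.~Sankaranarayanan. 2016. Uncertainty propagation using
probabilistic affine forms and concentration of measure inequalities. In \emph{TACAS}, LNCS 9636, 225--243.

\bibitem{carson2026}
E.~Carson, Y.~Ma and M.~Shao. 2026. A framework for trackable and modular rounding error analysis.
arXiv:2610.35420.

\bibitem{chung2006}
F.~Chung and L.~Lu. 2006. Concentration inequalities and martingale inequalities: a survey.
\emph{Internet Math.} 3, 79--127.

\bibitem{connolly2021}
M.~P. Connolly, N.~J. Higham and T.~Mary. 2021. Stochastic rounding and its probabilistic backward error
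analysis. \emph{SIAM J. Sci. Comput.} 43, A566--A585.

\bibitem{daumas2006}
M.~Daumas and D.~Lester. 2006. Stochastic formal methods: an application to accuracy of numeric software.
arXiv:cs/0606101.

\bibitem{figueiredo2004}
L.~H. de Figueiredo and J.~Stolfi. 2004. Affine arithmetic: concepts and applications.
\emph{Numer. Algorithms} 37, 147--158.

\bibitem{castro2024}
P.~de Oliveira Castro, E.-M. El Arar, E.~Petit and D.~Sohier. 2024. Error analysis of sum-product algorithms
under stochastic rounding. arXiv:2411.13601.

\bibitem{fasi2021}
M.~Fasi, N.~J. Higham, M.~Mikaitis and S.~Pranesh. 2021. Numerical behavior of NVIDIA tensor cores.
\emph{PeerJ Comput. Sci.} 7, e330.

\bibitem{hallman2022}
E.~Hallman and I.~C.~F. Ipsen. 2022. Precision-aware deterministic and probabilistic error bounds for floating
point summation. arXiv:2203.15928.

\bibitem{higham2019}
N.~J. Higham and T.~Mary. 2019. A new approach to probabilistic rounding error analysis.
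\emph{SIAM J. Sci. Comput.} 41, A2815--A2835.

\bibitem{higham2020}
N.~J. Higham and T.~Mary. 2020. Sharper probabilistic backward error analysis for basic linear algebra kernels
with random data. \emph{SIAM J. Sci. Comput.} 42, A3427--A3446.

\bibitem{hoeffding1963}
W.~Hoeffding. 1963. Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem{linnainmaa1976}
S.~Linnainmaa. 1976. Taylor expansion of the accumulated rounding error. \emph{BIT} 16, 146--160.

\bibitem{shi2026}
X.~Shi. 2026. Beyond atol and rtol: sound test oracles for low-precision GPU kernels. arXiv:2610.38983.

\bibitem{stummel1981}
F.~Stummel. 1981. Perturbation theory for evaluation algorithms of arithmetic expressions.
\emph{Math. Comp.} 37, no.~156.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\para{Setting} A path that leaves the enclosures may produce an undefined value, such as the logarithm of a
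negative number or anything computed from it. In formulas we read that value and its rounding error as zero.
Whether this happens depends only on upstream errors, so A1 is unaffected and $\hat y$ remains a function of the
errors in $\ev(y)$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Each case below writes $\Delta_y=\sum_z\beta_{yz}\Delta_z+\text{remainder}$. We define
\[
\alpha_{yz}=[\beta_{yz}]_{a_{yz}},
\]
which gives (a). Only two kinds of $\beta_{yz}$ are not constant. For an event parent $e$, the coefficient is
$h_e$, possibly times $\hat s$ or $1/n$, and it is known before $e$. In an ordered product the coefficient of
$\Delta_{z'}$ is $\hat z$. It is known before every event of $\ev(z')$, and $w_{z'}$ vanishes outside that set.
This gives (b).

For (c), suppose the operands are enclosed. Then $\hat y$ is defined by A3 (for a quantizer, because
$\hat s>0$). Each constant coefficient has magnitude $a_{yz}$, so clipping leaves it alone. We bound the
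remainder and the effect of clipping the other coefficients.
\begin{itemize}
\item \emph{Exact linear operations.} Inputs, constants, copies and $z\pm z'$ have no remainder.

\item \emph{Products.} We have
  $\Delta_y=v_{z'}\Delta_z+\hat z\Delta_{z'}=v_{z'}\Delta_z+v_z\Delta_{z'}+\Delta_z\Delta_{z'}$. An ordered product
  uses the first form, where $|\hat z|\le m_z$. Other products use the second.

\item \emph{Division.} With $L=\Delta_z/v_{z'}-v_z\Delta_{z'}/v_{z'}^2$, we have
  $\hat z/\hat z'-v_z/v_{z'}=L-L\Delta_{z'}/\hat z'$. Here $|L|\le aE_z+a'E_{z'}$ and
  $|\hat z'|\ge|v_{z'}|-E_{z'}>0$. The library adds at most $\LIB$ by A2.

\item \emph{Functions and casts.} For $\varphi(z)$, use the coefficient $\varphi'(v_z)$, Taylor's theorem and A2.
  Maximum and absolute value are 1-Lipschitz in the maximum norm. For a semantic cast,
  $\Delta_y-\Delta_z=(\fl_f(\hat z)-\hat z)-(\fl_f(v_z)-v_z)$, and \eqref{eq:format} applies.

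\item \emph{Rounding.} Here $\Delta_y=\Delta_z+h_e\Delta_e$, and $h_e\le q$ by \eqref{eq:format}.

\item \emph{Sums.} The product case handles the terms, whose computed magnitudes total at most $\hat S$. It
  remains to treat the accumulator's own error.

  In a rounded sum this error is $\sum_l\xi_l=\sum_lh_l\Delta_l$, over at most $n$ events taken in order. Put
  $T_l=\hat S+|\xi_1|+\dots+|\xi_l|$. Event $l$ rounds a sum of some terms and some earlier errors, so
  $h_l\le uT_{l-1}+\eta$. Thus $T_l\le(1+u)T_{l-1}+\eta$, which gives $T_l\le(1+u)^l(\hat S+l\eta)$ and
  $h_l\le\qacc+\eta$. Clipping at $\qacc$ therefore changes the sum by at most $n\eta$. If a mean scales after
  summing, the same inequalities hold once its unscaled partial sums, errors and half-spacings are divided by~$n$.

  In a truncated sum no quantity exceeds $\hat S$ in magnitude, because truncation never increases a magnitude.
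  There are at most $n+2\lceil n/b\rceil$ truncations, and one at a normal-range spacing loses at most $2u\hat S$.
  At the subnormal spacing $2\eta$ only the $n$ terms can lose anything, since all other quantities are already
  multiples of $2\eta$.

\item \emph{Quantizers.} First, $0<s^-\le\hat s\le s^+$. Indeed $\mu^-\le\hat\mu\le\mu^+$, and each $\sigma$ is
  positive and non-decreasing. For NVFP4, monotonicity gives $g^-\le\hat g\le g^+$ and
  $T(\mu^-,g^+)\le T(\hat\mu,\hat g)\le T(\mu^+,g^-)$. Positive E4M3 numbers are at least $2^{-9}$, so $J$ lies
  between the two maxima in the definition of $s^\pm$.

  By \eqref{eq:format}, we get in turn $h_1\le q_1$, $|p|\le\rho$ and $h_2\le q_2$. From \eqref{eq:quant},
  \[
  \Delta_y=\Delta_z+\hat sh_1\Delta_1+\hat sh_2\Delta_2+\hat s([p]_M-p),
  \]
  and neither event coefficient is changed by clipping. The last term is zero if $\rho\le M$. In any case its
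  magnitude is $(\hat s|p|-\hat sM)_+\le(m_z-s^-M)_++s^+q_1$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Expanding \eqref{eq:Z} gives $Z_y=\sum_e\gamma_y(e)\Delta_e$, where $\gamma_e=w_e$ and
$\gamma_y=\sum_z\alpha_{yz}\gamma_z$. By induction, (a) gives $|\gamma_y(e)|\le w_y(e)$. With $|\Delta_e|\le1$,
this proves the first claim. Only parents with $w_z(e)>0$ contribute to $\gamma_y(e)$, so (b) shows by induction
that $\gamma_y(e)$ is $\Fe$-measurable. So is $h_e$. Under A1 the terms $\gamma_y(e)\Delta_e$ are therefore
martingale differences bounded by $w_y(e)$, and \eqref{eq:azuma} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norms}]
Besides the triangle inequality we need one fact. If at most $k$ of the vectors $b_i$ are nonzero in any one
coordinate, then Cauchy--Schwarz in each coordinate gives
\begin{equation}\label{eq:overlap}
\Big\lVert\sum_ib_i\Big\rVert_2^2\le k\sum_i\norm{b_i}_2^2 .
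\end{equation}

Split \eqref{eq:w} by components. A created component gets the vector of event weights at each position,
transport forms $\sum_{i\to j}a_{ji}w_{c,i}$, and merging adds vectors. Then $w_y=\sum_cw_{c,i}$ for $y$ at
position $i$, and $w_{c,i}$ vanishes outside $O_c$.

For $e\in O_c$, define a \emph{footprint} $A_c(e)$ in the same way. Creation takes the positions that have $e$ as
a parent, transport takes the image under $\to$, and merging takes the union. The footprint contains every $i$
with $w_{c,i}(e)>0$. It is also determined by $e$ and the token of $c$. This is clear for the empty token at
creation and for a newly issued token, and it is preserved by appending a relation and by merging equal tokens.

We claim that
\begin{equation}\label{eq:component}
\norm{w_{c,i}}_1\le W_{c,i},\qquad \norm{w_{c,i}}_2^2\le P_{c,i},\qquad
\text{$A_c(e)$ meets at most $I_c$ of the $S_c$-slabs.}
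\end{equation}
All three hold at creation, where an event belongs to one position, or to one line of a cumulative sum. The
first is preserved by linearity. For the other two we check transport and merging.

\emph{Transport.} In a sum along $d\notin S$, the positions $i\to j$ lie on one line and in distinct slabs. At
most $\min(I,n)$ of them belong to any footprint, so \eqref{eq:overlap} gives the first case of
\eqref{eq:transport}. The triangle inequality gives the second.

For the cap it suffices that the image of an $S$-slab meets at most $\kappa$ of the $S'$-slabs. In the first six
rows of Table~\ref{tab:transport}, the coordinates of $i$ outside $S$ determine those of $j$ outside $S'$. For a
reshape this is because the old and new coordinates of a matched group determine each other. The last two rows
change only coordinate $d$, so only $d\notin S'$ needs attention. Then the slab fixes $i_d$, and $j_d$ has at most
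$k$ values. In the remaining cases with $\kappa=1$, the index map is injective on each line, and either it is the
same on all lines or $S=\emptyset$ fixes the line. Hence $j_d$ has at most one value.

\emph{Merging.} The bound on $P$ is \eqref{eq:overlap} with $k=1$ for disjoint origins, and the triangle
inequality otherwise. A union of footprints meets at most $I_1+I_2$ slabs. With disjoint origins or equal tokens
the union is one of the two footprints, so $\max(I_1,I_2)$ suffices. Raising a cap, or lowering it to the number
of slabs, also preserves \eqref{eq:component}.

Summing \eqref{eq:component} over $c$ gives $\norm{w_y}_1\le W_y$. The triangle inequality inside each group and
\eqref{eq:overlap} with $k=1$ across groups give $\norm{w_y}_2\le R_y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soundness}]
Put $t=\sqrt{\lambda^2-1}$, which is positive because $8N/\delta>8$. For an output $y$, let $y^-$ be its operand
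if $y$ is a terminal store or a semantic cast, and let $y^-=y$ otherwise. Let $G$ be the event that
\[
|Z_y|\le\lambda_I\norm{w_y}_2\ \text{ for all checkpoints $y$},\qquad
|Z_{y^-}|\le t\norm{w_{y^-}}_2\ \text{ for all outputs $y$}.
\]
By Lemma~\ref{lem:tail},
\[
\Pr[\neg G]\le2N_I\exp(-\lambda_I^2/2)+2N\exp(-t^2/2)\le\frac\delta2+\exp(1/2)\,\frac\delta4<\delta .
\]
Fix a path in $G$. The rest of the proof is deterministic.

\emph{Intermediate values.} A nonterminal element that is not a checkpoint has $(Z_y,w_y)=(0,0)$ or the same pair
as one of its operands. So the first inequality defining $G$ holds for every nonterminal $y$, and
Lemmas~\ref{lem:tail} and~\ref{lem:norms} give
\begin{equation}\label{eq:small}
|Z_y|\le\min(W_y,\lambda_IR_y)=E_y-D_y .
\end{equation}
We show in program order that every nonterminal $y$ is enclosed and satisfies $|\Delta_y-Z_y|\le D_y$. Events
satisfy this inequality by definition. If the claim holds for the operand tensors of $y$, then
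Lemma~\ref{lem:step}, \eqref{eq:Z} and \eqref{eq:D} give
\[
|\Delta_y-Z_y|\le r_y+\sum_z|\alpha_{yz}|\,|\Delta_z-Z_z|\le r_y+\sum_za_{yz}D_z=D_y .
\]
Adding \eqref{eq:small} shows that $y$ is enclosed.

\emph{Outputs.} Let $y$ be an output and $z=y^-$. Since $t<\lambda$, we have
$|Z_z|\le\min(\norm{w_z}_1,\lambda\norm{w_z}_2)$. Hence $|\Delta_z|\le D_z+|Z_z|\le B_z$ by
Lemma~\ref{lem:norms}, and the interval check passes because $\fl_f$ is non-decreasing. If $y$ is nonterminal,
then $(Z_y,w_y)=(Z_z,w_z)$, and the same estimate gives $|\Delta_y|\le B_y$.

If $y$ is a terminal store, then $v_y=v_z$ and $D_y=D_z$, and $w_y$ is $w_z$ with one new coordinate equal to $q$.
As $z$ is enclosed, \eqref{eq:format} gives $|\Delta_y|\le D_y+|Z_z|+q$. Now $|Z_z|+q\le\norm{w_y}_1$, and by
Cauchy--Schwarz
\[
|Z_z|+q\le t\norm{w_z}_2+q\le\sqrt{t^2+1}\,\sqrt{\norm{w_z}_2^2+q^2}=\lambda\norm{w_y}_2 .
\]
Lemma~\ref{lem:norms} again gives $|\Delta_y|\le B_y$.

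\emph{Fixed-input mode.} Take any path and keep only the $\ell^1$ bounds above. They use neither $G$ nor the
zero-mean condition, and they give the same conclusions with $E_y=B_y=D_y+W_y$.

In both modes, A4 gives $[v-B,v+B]\subseteq[\tilde v-\tilde B-\pi,\tilde v+\tilde B+\pi]$, so the implemented
checks accept whatever the exact checks accept.
\end{proof}

\end{document}
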